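# Sharp Error Analysis of k-Means Nyström Approximation for Rough Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Tsang and Kwok bounded the Nyström error by the quantization error $e$ and the largest cluster size $T$, and proposed k-means centers as landmarks. We determine how far this analysis can be improved for rough kernels in fixed dimension $d\ge2$. Our upper bounds cover *stable* landmark sets, which include every k-means optimum and can be found by local search. For the Laplacian and inverse distance kernels on $n$ samples, their Frobenius error is $O(\sqrt{Te})$ in the plane. An extra factor $\sqrt{\log(2n/T)}$ appears for $d=3$, and $(n/T)^{(d-3)/(2d-2)}$ for $d\ge4$. Data sets with a unique k-means optimum and equal cluster sizes attain all three bounds. For these kernels and all Matérn kernels of smoothness below one, we also find the order of the worst-case ratio to the truncated SVD in every unitarily invariant norm. This comparison assumes balanced clusters and a bandwidth at least the standard deviation of the data, and the SVD has rank a constant fraction of the number of landmarks. Both upper bounds can fail for Lloyd fixed points within $1+\varepsilon$ of the optimal quantization error.

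## 1. Introduction

The Nyström method replaces an $n\times n$ kernel matrix by a matrix of rank at most $m$ built from $m$ landmark points. Its accuracy depends on where these points lie, and two lines of work study the choice.

The first selects columns of the kernel matrix. Determinantal and leverage score sampling have guarantees relative to the best low-rank approximation (Belabbas & Wolfe, 2009; Gittens & Mahoney, 2016; Musco & Musco, 2017). Lower bounds for column selection are known for specially constructed matrices (Wang & Zhang, 2013). A recent survey is (Epperly et al., 2026).

The second clusters the data in the input space. For Lipschitz kernels, the Frobenius error was shown in (Zhang et al., 2008) to satisfy
$$\mathcal E\le 4T\sqrt{mCeT}+mCTe\|W^{-1}\|_F. \tag{1}$$
Here $e$ is the quantization error, $T$ is the largest cluster size, $W$ is the kernel matrix of the landmarks, and $C$ is a squared Lipschitz constant. This bound motivates k-means landmarks, which were developed further in (Zhang & Kwok, 2010; Pourkamali-Anaraki & Becker, 2016). Comparing with quantization in feature space, as in (Oglic & Gärtner, 2017), removes $W^{-1}$. For the Laplacian and inverse distance kernels, two of the examples in (Zhang et al., 2008), that argument gives $\mathcal E=O(\sqrt{ne})$.

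Scattered data approximation offers sharp estimates when the error is measured over a regular domain (Narcowich et al., 2005; Krieg & Sonnleitner, 2024). For landmarks that fill the space, the screening effect (Stein, 2002) suggests that distant clusters have nearly uncorrelated residuals. This would reduce $\sqrt{ne}$ to $\sqrt{Te}$. A data set need not fill any domain, however. We know of no earlier result that determines how much of this gain survives on arbitrary data, or that gives a sharp relative error for input-space k-means landmarks.

We answer both questions for rough kernels in fixed dimension $d\ge2$. Put
$$\psi_2(t)=1,\qquad \psi_3(t)=\sqrt{\log 2t},\qquad \psi_d(t)=t^{\frac{d-3}{2d-2}}\quad(d\ge4).$$
For the Laplacian and inverse distance kernels, the sharp form of (1) is
$$\mathcal E=O\big(\sqrt{Te}\,\psi_d(n/T)\big).$$
It holds for landmarks that pass a simple stability test, which every k-means optimum does. Since $n/T\le m$, the factor $T\sqrt m$ that multiplies $\sqrt{Te}$ in (1) becomes at most $\psi_d(m)$, and the second term disappears. An example shows that solving k-means exactly cannot improve the bound.

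The same analysis gives the relative errors in Table 1. It extends to every unitarily invariant norm and every Matérn smoothness $0<\nu<1$.

*Table 1. Order of the worst-case ratio between the error of $m$ optimal k-means landmarks and that of the best rank-$\lfloor\alpha m\rfloor$ matrix, for the Laplacian and inverse distance kernels. We assume $T\le\beta n/m$ and data variance at most the squared bandwidth. The constant $\alpha>0$ depends on $d$ and $\beta$.*

| | trace | Frobenius | spectral |
|---|---|---|---|
| $d=2$ | $1$ | $1$ | $\log m$ |
| $d=3$ | $1$ | $\sqrt{\log m}$ | $\sqrt m$ |
| $d\ge4$ | $1$ | $m^{(d-3)/(2d-2)}$ | $m^{(d-2)/(d-1)}$ |

A small quantization error does not by itself explain these guarantees. Already in the plane, a perfectly balanced fixed point of Lloyd's algorithm can have nearly optimal $e$ and still have $\mathcal E=\Omega(\sqrt{ne})$.

Section 2 fixes the setting. Section 3 proves the upper bounds, and Section 4 constructs the matching examples. Section 5 concludes.

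## 2. Nyström Method with Rough Kernels

Let $\mathcal X=\{x_i\}_{i=1}^n\subset\mathbb R^d$ be the samples, with repetitions allowed. Let $\mathcal Z$ consist of $m$ distinct landmarks, where $2\le m\le n$. Assign each sample to a nearest landmark, at Euclidean distance $r_i$. Write $e=e(\mathcal Z)=\sum_i r_i^2$, and let $T$ be the size of the largest resulting cluster. With $K_{ij}=k(x_i,x_j)$, $E_{ij}=k(x_i,z_j)$ and $W_{ij}=k(z_i,z_j)$, the residual and its Frobenius norm are
$$R=K-EW^{-1}E',\qquad \mathcal E=\|R\|_F .$$

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and the kernel, and on $\alpha,\beta,\varepsilon$ where these appear. We rescale the data so that the bandwidth is one.

**Definition 1.** *A kernel $k(x,y)=\kappa(|x-y|)$ is* rough of order $\nu\in(0,1)$ *if $k(x,y)=\int e^{i\omega'(x-y)}\hat\kappa(\omega)\,d\omega$ with $\hat\kappa$ integrable, $\kappa$ is continuously differentiable on $(0,1]$, and*
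$$(1+|\omega|)^{-d-2\nu}\lesssim\hat\kappa(\omega)\lesssim|\omega|^{-d-2\nu},\qquad -\kappa'(t)\gtrsim t^{2\nu-1}\quad(0<t\le1). \tag{2}$$

The Matérn kernel $\kappa(t)\propto t^\nu \mathsf K_\nu(t)$ has order $\nu$, because $\hat\kappa\propto(1+|\omega|^2)^{-\nu-d/2}$ and $-\kappa'(t)\propto t^\nu\mathsf K_{1-\nu}(t)$. Here $\mathsf K_\nu$ is the modified Bessel function, and $\nu=1/2$ gives the Laplacian kernel $e^{-t}$. The inverse distance kernel $(t+a)^{-1}=\int_0^\infty e^{-au}e^{-ut}du$, with $a>0$, also has order $1/2$. Its spectral density is proportional to $\int_0^\infty e^{-au}u(u^2+|\omega|^2)^{-(d+1)/2}du$.

The reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $f(x)=\int e^{i\omega'x}\hat f(\omega)d\omega$ with $\|f\|_{\mathcal H}^2=\int|\hat f|^2/\hat\kappa<\infty$. By (2), the feature map $\varphi$ satisfies
$$\|\varphi(x)-\varphi(y)\|_{\mathcal H}^2\le\int\min(4,|\omega|^2|x-y|^2)\,\hat\kappa(\omega)\,d\omega\lesssim|x-y|^{2\nu}. \tag{3}$$

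Let $P$ be the orthogonal projection onto $\mathcal H_{\mathcal Z}=\{f\in\mathcal H:f|_{\mathcal Z}=0\}$. Then $R$ is the Gram matrix of the vectors $P\varphi(x_i)$. Since $P\varphi(z)=0$ for each landmark $z$,
$$\mathcal E\le\operatorname{tr}R\lesssim\sum_i r_i^{2\nu}. \tag{4}$$
For $\nu=1/2$ this gives the bound $O(\sqrt{ne})$ mentioned above.

Write $\lambda_j$ for eigenvalues in decreasing order, and $s_N=\lambda_1+\dots+\lambda_N$. We use Ky Fan's two theorems for positive semidefinite matrices (Bhatia, 1997). First, $s_N(A)$ is the maximum of $\sum_{j\le N}\langle u_j,Au_j\rangle$ over orthonormal systems. Second, if $s_N(A)\le s_N(B)$ for all $N$, then $\|A\|_{\rm u}\le\|B\|_{\rm u}$ for every unitarily invariant norm $\|\cdot\|_{\rm u}$.

Finally, set $\tau=d-3+2\nu$, and for $t\ge1$ define
$$\Phi(t)=\begin{cases}1,&\tau<0,\\ \log 2t,&\tau=0,\\ t^{\tau/(d-1)},&\tau>0.\end{cases}$$
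Let $D_m=\operatorname{diag}(\Phi(m/j))_{j=1}^m$, and let $I_m$ be the identity of order $m$. Both are padded with zeros to size $n\times n$. Since $\tau<d-1$,
$$s_N(D_m)\asymp N\,\Phi(m/N)\qquad(1\le N\le m). \tag{5}$$
For $\nu=1/2$, direct summation gives $\|D_m\|_F\asymp\sqrt m\,\psi_d(m)$.

## 3. Error Analysis for Stable Landmarks

We first extract the geometry that k-means optimality forces (Section 3.1). We then prove an inequality for functions with separated zeros (Section 3.2). Together they give the absolute and relative error bounds (Sections 3.3 and 3.4).

### 3.1. An Observation on k-Means Centers

**Definition 2.** *Let $\rho$ be the smallest distance between two landmarks. Let $\Gamma=\max_{x\in\mathcal X}\,[e(\mathcal Z)-e(\mathcal Z\cup\{x\})]$ be the largest gain from adding one sample as a landmark. We call $\mathcal Z$* stable *if $\Gamma\le4T\rho^2$.*

Stability can be reached by centroid moves and by swaps of the kind used in (Kanungo et al., 2004).

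**Proposition 1.** *If $\mathcal Z$ is not stable, then $e$ can be reduced by at least $e/(4n)$, either by moving one landmark to the centroid of its cluster or by exchanging one landmark for a sample. Hence every global minimizer of $e$ is stable. If the minimum $e^*$ is positive, a stable set is reached from initial error $e_0$ within $4n\log(e_0/e^*)$ such moves.*

*Proof.* Let $z,z^*$ be landmarks at distance $\rho$. Let $\mathcal S$ be the cluster of $z$, with centroid $\bar z$ (take $\bar z=z$ if $\mathcal S$ is empty). Moving $z$ to $\bar z$ gains at least $\Lambda=|\mathcal S||z-\bar z|^2$. Deleting $z$ costs at most
$$|\mathcal S|\big(|z^*-\bar z|^2-|z-\bar z|^2\big)\le2T\rho^2+\Lambda .$$
Inserting another landmark first cannot increase this cost, because $\min(a,c)-\min(b,c)\le a-b$ whenever $a\ge b$. So some exchange gains at least $\Gamma-2T\rho^2-\Lambda\ge\Gamma/2-\Lambda$. One of the two moves therefore gains at least $\Gamma/4$. Finally, $\Gamma\ge\max_i r_i^2\ge e/n$. $\square$

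Divide the samples into *layers*. With $h_l=2^l\rho$, put
$$\mathcal X_0=\{x_i:r_i\le\rho\},\qquad \mathcal X_l=\{x_i:h_l/2<r_i\le h_l\}\quad(l\ge1).$$
A set is *$h$-separated* if its pairwise distances are at least $h$.

**Proposition 2.** *Let $\mathcal Z$ be stable. For each $l\ge0$ there are an $h_l$-separated set $\mathcal Y_l\subset\mathcal Z$ and a partition of $\mathcal X_l$ into groups indexed by $y\in\mathcal Y_l$, with the following properties. Each group has $\lesssim4^{-l}T$ samples. Each $x_i$ in the group of $y$ satisfies $|x_i-y|\le\min(2h_l,3r_i)$.*

*Proof.* For $l=0$, take $\mathcal Y_0=\mathcal Z$ and the original assignment. For $l\ge1$, take a maximal $h_l$-separated subset of $\mathcal Z$ and assign each sample to a nearest point of it. The resulting distance is at most $r_i+h_l\le\min(2h_l,3r_i)$.

Each group can be covered by $O(1)$ sets of diameter $h_l/4$. If one such set contains $q$ members of the group, adding one of them as a landmark gains at least $q(h_l^2/4-h_l^2/16)$. Stability now gives $q\lesssim T\rho^2/h_l^2=4^{-l}T$. $\square$

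### 3.2. Functions Vanishing on a Separated Set

Let $\mathcal Y$ be a finite $h$-separated set. Let $f_1,\dots,f_N$ be orthonormal in $\mathcal H$ and vanish on $\mathcal Y$. Write $F=(f_1,\dots,f_N)$ and
$$G(y)=\sup_{0<|x-y|\le2h}\frac{|F(x)|}{|x-y|^\nu}\qquad(y\in\mathcal Y).$$
Bessel's inequality and (3) give $G(y)\lesssim1$. We need to show that $G$ is much smaller at most points of $\mathcal Y$.

The reason is one-dimensional. Between two approximate zeros on a line, the derivative has a small average, so a large slope at either zero forces the derivative to oscillate. We bound the oscillations by the argument behind Peetre's embedding of $B^{1/2}_{2,1}$ into functions of bounded 2-variation (Peetre, 1976). Related estimates occur in the study of the map $f\mapsto|f|$ (Bourdaud & Meyer, 1991; Savaré, 1996). Treating the low frequencies of an orthonormal system by Bessel's inequality follows (Rumin, 2011).

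**Proposition 3.** *For a rough kernel of order $\nu$, there are numbers $a_l\ge0$ with $\sum_{l\ge0}a_l^2=N$ such that, for every integer $L\ge0$,*
$$\sum_{y\in\mathcal Y}\Big(G(y)-C_*2^{-L(1-\nu)}\Big)_+^2\lesssim A_L^2,\qquad A_L=\sum_{l=0}^L2^{l\tau/2}a_l. \tag{6}$$
*The constant $C_*$ depends only on $d$ and the kernel.*

*Proof.* We use only the upper bound on $\hat\kappa$ in (2). Replacing $k(x,y)$ by $h^{-2\nu}k(hx,hy)$ and $F(x)$ by $h^{-\nu}F(hx)$ preserves that bound, orthonormality and the values of $G$. So assume $h=1$. The Sobolev estimates below are applied to each coordinate of $F$, squared and added. Their constants therefore do not depend on $N$.

*Step 1: frequency decomposition.* Let $F_0$ be the part of $F$ with frequencies $|\omega|>1$. For $l\ge1$, let $F_l$ be the part with $2^{-l}<|\omega|\le2^{1-l}$. Let $a_l^2$ be the integral of $|\hat F|^2/\hat\kappa$ over the corresponding region, so that $\sum a_l^2=N$. Write
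$$F=F_0+U+V,\qquad U=F_1+\dots+F_L .$$
The functions $\hat f_j/\sqrt{\hat\kappa}$ are orthonormal in $L^2$. By Bessel's inequality, at every point $x$,
$$|\nabla V(x)|\le\Big(\int_{|\omega|\le2^{-L}}|\omega|^2\hat\kappa(\omega)\,d\omega\Big)^{1/2}\le\gamma:=C_0\,2^{-L(1-\nu)}.$$

For $v\in\mathbb Z^d$, let $B_v$ be the closed ball of radius $2+\sqrt d$ about $v$. If $\phi$ has frequencies in the unit ball, the local Sobolev inequality and the bounded overlap of these balls give
$$\sum_v\sup_{B_v}|\phi|^2\lesssim\|\phi\|_{H^d}^2\lesssim\|\phi\|_{L^2}^2.$$
With Plancherel's identity and (2), we obtain for $l\ge1$
$$\sum_v\sup_{B_v}|\nabla F_l|^2\lesssim2^{l(\tau+1)}a_l^2,\qquad \sum_v\sup_{B_v}|\nabla^2F_l|^2\lesssim2^{l(\tau-1)}a_l^2. \tag{7}$$

For $F_0$, use the Sobolev embedding $H^s\subset C^\nu$ with $s=d/2+\nu$. Let $\chi_v$ be the translates of a fixed smooth cutoff, equal to one on $B_v$. The inequality $\sum_v\|\chi_v\phi\|_{H^s}^2\lesssim\|\phi\|_{H^s}^2$ holds for integer orders by the Leibniz rule, and for $s$ by interpolation. Hence $\sum_v\|F_0\|^2_{C^\nu(B_v)}\lesssim a_0^2$, where the Hölder norm includes the supremum norm. Together with (7), this shows that
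$$\eta(v):=\|F_0\|_{C^\nu(B_v)}+\sup_{B_v}|\nabla^2U|\quad\text{satisfies}\quad\sum_v\eta(v)^2\lesssim A_L^2. \tag{8}$$

*Step 2: reduction to steep points.* Associate with each $y\in\mathcal Y$ a nearest lattice point $v$. Each $v$ is used $O(1)$ times. Put $g(v)=\max_j|\partial_jU(v)|$. On $B_v$ we have $|\nabla(U+V)|\lesssim g(v)+\eta(v)+\gamma$. Since $F(y)=0$, and so $(U+V)(y)=-F_0(y)$, it follows that
$$G(y)+|(U+V)(v)|\le C_1\big(g(v)+\eta(v)+\gamma\big).$$

Call such a lattice point *steep* if $g(v)>\eta(v)+4\gamma$. If $v$ is not steep, then $G(y)\le C_1(2\eta(v)+5\gamma)$. For $C_*\ge5C_0C_1$, these points contribute $\lesssim A_L^2$ to (6), by (8). If $v$ is steep, then
$$G(y)+|(U+V)(v)|\le2C_1g(v),\qquad\gamma\le g(v)/4. \tag{9}$$
It remains to prove that $\sum_{v\text{ steep}}g(v)^2\lesssim A_L^2$.

*Step 3: steep points force oscillation.* Fix an integer $Q\ge16C_1$. Classify the steep points by a direction $j$ that attains $g(v)$ and by the residue of $v_j$ modulo $Q$. There are $dQ$ classes, so it suffices to treat one.

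On each lattice line in direction $j$, list the points of the class by their coordinates $t_1<t_2<\cdots$. Form the intervals $[t_1,t_2],[t_3,t_4],\dots$. If a last point $t$ is unpaired, add $[t,\infty)$. All these intervals are disjoint.

Let $u=\partial_jU$, and let $\operatorname{osc}_Iu$ be the diameter of $u(I)$. For a bounded interval $I$, let $\mu$ be the larger value of $|u|$ at its endpoints. The length of $I$ is at least $Q$. Writing $u=\partial_j(U+V)-\partial_jV$ and using (9), we get
$$\Big|\frac1{|I|}\int_Iu\Big|\le\frac{4C_1\mu}{Q}+\gamma\le\frac\mu2 .$$
Thus $\operatorname{osc}_Iu\ge\mu/2$. On $[t,\infty)$ the oscillation is at least $|u(t)|$, since $u$ tends to zero at infinity by the Riemann–Lebesgue lemma. Summing over the class,
$$\sum_v g(v)^2\le8\sum_I(\operatorname{osc}_Iu)^2. \tag{10}$$

*Step 4: summing the oscillations.* For every $C^1$ function $\phi$ on an interval $I$ and every $w>0$,
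$$(\operatorname{osc}_I\phi)^2\le8\int_I\big(w^{-1}|\phi|^2+w|\phi'|^2\big).$$
If $|I|\le w$, this follows from the Cauchy–Schwarz inequality. Otherwise each point lies in a subinterval $J$ of length $w$, on which $|\phi|\le w^{-1/2}\|\phi\|_{L^2(J)}+w^{1/2}\|\phi'\|_{L^2(J)}$.

Apply this to $\phi=\partial_jF_l$ with $w=2^l$. The intervals are disjoint subsets of lattice lines, so (7) gives
$$\sum_I(\operatorname{osc}_I\partial_jF_l)^2\lesssim2^{l\tau}a_l^2 .$$
By Minkowski's inequality over $l=1,\dots,L$, the right side of (10) is $\lesssim A_L^2$. $\square$

**Proposition 4.** *In the setting of Proposition 3:*

*(a) If $|\mathcal Y|\le m$ and $N\le m$, then $\sum_yG(y)^2\lesssim N\,\Phi(m/N)$.*

*(b) If $\nu=1/2$ and $q=\max(d-1,3/2)$, then $\sum_yG(y)^{2q}\lesssim N$.*

*Proof.* (a) Choose $L$ with $2^{L(d-1)}\le m/N<2^{(L+1)(d-1)}$. Then $m2^{-2L(1-\nu)}\asymp N2^{L\tau}$. By (6) and the Cauchy–Schwarz inequality,
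$$\sum_yG(y)^2\lesssim m2^{-2L(1-\nu)}+N\sum_{l=0}^L2^{l\tau}\lesssim N\,\Phi(m/N).$$

(b) Enlarge $C_*$ so that $G\le C_*$. For each $y$ with $G(y)>0$, some $L\ge0$ satisfies $G(y)/4\le C_*2^{-L/2}\le G(y)/2$. For this $L$,
$$G(y)^{2q}\lesssim2^{-L(q-1)}\big(G(y)-C_*2^{-L/2}\big)_+^2.$$
Now use (6) and $\tau=d-2\le q-1$. Young's convolution inequality gives
$$\sum_yG(y)^{2q}\lesssim\sum_{L\ge0}\Big(\sum_{l\le L}2^{-(L-l)(q-1)/2}a_l\Big)^2\lesssim\sum_la_l^2=N.\qquad\square$$

### 3.3. From Layers to the Whole Kernel Matrix

Let $\mathcal Z$ be stable, and define operators on $\mathcal H_{\mathcal Z}$ by
$$\mathcal R_l=\sum_{x_i\in\mathcal X_l}P\varphi(x_i)\otimes P\varphi(x_i).$$
Their sum has the same nonzero eigenvalues as $R$, and $\langle f,\mathcal R_lf\rangle=\sum_{x_i\in\mathcal X_l}f(x_i)^2$.

For $y\in\mathcal Y_l$, let $b_y$ be the sum of $|x_i-y|^{2\nu}$ over the group of $y$ in Proposition 2. Take $F$ to consist of $N$ leading eigenfunctions of $\mathcal R_l$, and define $G$ using $\mathcal Y_l$ and $h_l$. Then
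$$s_N(\mathcal R_l)\le\sum_yb_yG(y)^2,\qquad \operatorname{tr}\mathcal R_l\lesssim\|b\|_1. \tag{11}$$
The same inequalities hold for the operator formed from any subcollection of the groups.

**Proposition 5.** *For a rough kernel of order $1/2$, any data set in $\mathbb R^d$ and any stable landmark set,*
$$\mathcal E\lesssim\sqrt{Te}\;\psi_d(n/T).$$

*Proof.* Fix a layer $l$. Proposition 2 and the Cauchy–Schwarz inequality give
$$\|b\|_1\lesssim\sqrt{ne},\qquad\|b\|_2\lesssim2^{-l}\sqrt{Te}. \tag{12}$$
Let $p$ be conjugate to the exponent $q$ of Proposition 4(b). Thus $p=3$ for $d=2$, and $p=(d-1)/(d-2)$ otherwise. Hölder's inequality in (11) gives $s_N(\mathcal R_l)\lesssim\|b\|_pN^{1/q}$. Therefore
$$\lambda_N(\mathcal R_l)\lesssim\min\big(\|b\|_pN^{-1/p},\ \|b\|_1N^{-1}\big). \tag{13}$$

If $d\ge4$, then $1<p<2$, and
$$\|\mathcal R_l\|_F\lesssim\|b\|_p\le\|b\|_1^{2/p-1}\|b\|_2^{2-2/p}\lesssim2^{-2l/(d-1)}\sqrt{Te}\,\psi_d(n/T).$$

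If $d=3$, use the first bound in (13) for $N\le4^ln/T$ and the second for larger $N$. This gives
$$\|\mathcal R_l\|_F^2\lesssim4^{-l}\,Te\,\log(2\cdot4^ln/T).$$

If $d=2$, fix $t>0$ and split the groups according to whether $b_y>t$. Apply the second bound in (13) to the groups with $b_y>t$, and the first to the rest. By Weyl's inequality,
$$\#\{N:\lambda_N(\mathcal R_l)>2t\}\lesssim\sum_{b_y>t}\frac{b_y}t+\sum_{b_y\le t}\frac{b_y^3}{t^3}.$$
Multiplying by $t$ and integrating over $t>0$ gives $\|\mathcal R_l\|_F^2\lesssim\|b\|_2^2\lesssim4^{-l}Te$.

In each case, summing $\|\mathcal R_l\|_F$ over $l$ proves the claim. $\square$

**Proposition 6.** *For a rough kernel of order $\nu$, any stable landmark set and any unitarily invariant norm,*
$$\|R\|_{\rm u}\lesssim T\rho^{2\nu}\,\|D_m\|_{\rm u}.$$

*Proof.* In layer $l$, Proposition 2 gives $b_y\lesssim4^{-l(1-\nu)}T\rho^{2\nu}$, which is summable in $l$. By (11) and Proposition 4(a),
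$$s_N(R)\lesssim T\rho^{2\nu}N\,\Phi(m/N)\quad(N\le m),\qquad\operatorname{tr}R\lesssim T\rho^{2\nu}m.$$
By (5), $s_N(R)\lesssim T\rho^{2\nu}s_N(D_m)$ for every $N$. Ky Fan's dominance theorem completes the proof. $\square$

### 3.4. Comparison with the SVD

Let $K_{[t]}$ denote the truncated eigendecomposition of $K$ of rank $\lfloor t\rfloor$. Stability also forces $K$ to have many large eigenvalues, which turns Proposition 6 into a relative error bound.

**Proposition 7.** *For every $\beta\ge1$ there is $\alpha=\alpha(d,\beta)\in(0,1)$ with the following property. Suppose that the kernel is rough of order $\nu$, and that the data have variance $\frac1n\sum_i|x_i-\bar x|^2\le1$. If $\mathcal Z$ is stable, $T\le\beta n/m$ and $m\ge1/\alpha$, then for every unitarily invariant norm,*
$$\|R\|_{\rm u}\lesssim\frac{\|D_m\|_{\rm u}}{\|I_m\|_{\rm u}}\,\|K-K_{[\alpha m]}\|_{\rm u}.$$

*Proof.* By Proposition 2, $|\mathcal X_l|\lesssim4^{-l}mT\le4^{-l}\beta n$. So there is $l_0=l_0(d,\beta)$ such that at least $n/2$ samples have $r_i\le2^{l_0}\rho$. Call these samples *near*.

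Tile $\mathbb R^d$ by half-open cubes of side $\rho$. The near samples occupy at most $C_2m$ cubes. Each cube contains at most $C_3T$ of them, since the landmarks are $\rho$-separated. Here $C_2,C_3\ge1$ depend only on $d$ and $\beta$.

Call a cube *heavy* if it contains at least $n/(4C_2m)$ near samples. The heavy cubes together contain at least $n/4$ near samples, so there are at least $m/(4C_3\beta)$ of them. Keep the most frequent residue class of their grid indices modulo 3. This leaves $J\ge2\alpha m\ge2$ heavy cubes at mutual distance at least $2\rho$, where $\alpha=3^{-d}/(8C_3\beta)$.

The variance equals $\frac1{2n^2}\sum_{i,j}|x_i-x_j|^2$. Pairs from different retained cubes contribute $\gtrsim\rho^2$ to it. Hence $\rho\lesssim1$.

Fix a smooth function $\chi$ that equals one on $[-\frac12,\frac12]^d$ and is supported in $(-\frac32,\frac32)^d$. Let $c_1,\dots,c_J$ be the centers of the retained cubes, and consider
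$$f(x)=\sum_{j=1}^Ju_j\,\chi\big((x-c_j)/\rho\big),\qquad u\in\mathbb R^J.$$
The summands have disjoint supports, so $\sum_if(x_i)^2\gtrsim T|u|^2$. Also, by (2), $\rho\lesssim1$ and $d+2\nu\le2d$,
$$\|f\|_{\mathcal H}^2\lesssim\rho^{-d-2\nu}\int(1+\rho|\omega|)^{2d}|\hat f|^2\lesssim\rho^{-d-2\nu}\sum_{j=0}^d\rho^{2j}\|\nabla^jf\|_{L^2}^2\lesssim\rho^{-2\nu}|u|^2.$$

The nonzero eigenvalues of $K$ are those of the form $\sum_if(x_i)^2$ on $\mathcal H$. The min-max principle therefore gives $\lambda_J(K)\gtrsim T\rho^{2\nu}$. So $K-K_{[\alpha m]}$ has at least $\alpha m$ eigenvalues that are $\gtrsim T\rho^{2\nu}$, and
$$\|K-K_{[\alpha m]}\|_{\rm u}\gtrsim T\rho^{2\nu}\|I_m\|_{\rm u}.$$
Combine this with Proposition 6. $\square$

## 4. Worst-Case Examples

This section shows that Propositions 5 and 7 are sharp, and then examines their assumptions.

The examples share one construction. Fix an even $T$, a gap $\delta>0$, and a set $\mathcal Z$ of $m$ distinct points in the hyperplane $\mathbb R^{d-1}\times\{0\}$. For each $z\in\mathcal Z$, place $T/2$ samples at each of the two locations $z\pm(0,\dots,0,\delta/2)$. Then $n=mT$, each landmark is the centroid of its cluster, and $e=n\delta^2/4$.

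Let $\xi_z\in\mathbb R^n$ equal $T^{-1/2}$ on the upper samples of $z$, $-T^{-1/2}$ on its lower samples, and zero elsewhere. These vectors are orthonormal. By reflection symmetry, $E'\xi_z=0$. Thus, with $t=|z-z^*|$,
$$\xi_z'R\,\xi_{z^*}=\xi_z'K\xi_{z^*}=\frac T2\Big(\kappa(t)-\kappa\big(\sqrt{t^2+\delta^2}\big)\Big). \tag{14}$$
If the kernel is rough and the data have diameter at most one, then (2) gives
$$\xi_z'R\,\xi_{z^*}\gtrsim T\int_t^{\sqrt{t^2+\delta^2}}u^{2\nu-1}du\ \ge\ \frac T2\,\delta^2\,(t^2+\delta^2)^{\nu-1}. \tag{15}$$
The residual correlations therefore decay slowly, however densely the landmarks fill the hyperplane.

### 4.1. Optimal k-Means Centers

**Proposition 8.** *Let the kernel be rough of order $\nu$. For every $m\ge2$ and every even $T$, there is a data set of $n=mT$ samples and diameter at most one with the following properties. The optimal set of $m$ k-means centers is unique, and all its clusters have size $T$. For these centers, every $\alpha\in(0,1]$ with $\alpha m\ge2$, and every unitarily invariant norm,*
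$$\|R\|_{\rm u}\gtrsim\frac{\|D_m\|_{\rm u}}{\|I_m\|_{\rm u}}\,\|K-K_{[\alpha m]}\|_{\rm u}>0.$$
*If $\nu=1/2$, then also $\mathcal E\gtrsim\sqrt{Te}\,\psi_d(n/T)$.*

*Proof.* Let $M=\lfloor m^{1/(d-1)}\rfloor$. Choose an $m$-point set $\mathcal G$ with
$$\{1,\dots,M\}^{d-1}\subset\mathcal G\subset\{1,\dots,M+1\}^{d-1}.$$
Apply the construction with $\mathcal Z=h\mathcal G\times\{0\}$ and $\delta=h/2$, where $0<h\le1/(2\sqrt d(M+1))$. The diameter is at most one.

*Optimality.* For any $m$ centers, we may assign all copies of a location to the same nearest center. Distinct locations are at distance at least $\delta$. By the pairwise-distance formula for variance, a cluster of $u$ locations costs at least
$$\frac T2\cdot\frac1u\binom u2\delta^2=(u-1)\frac{T\delta^2}4. \tag{16}$$
There are $2m$ locations, so the total cost is at least $mT\delta^2/4$. Equality requires $m$ nonempty clusters in which distinct locations are exactly $\delta$ apart, with centers at the centroids. Only $\mathcal Z$ achieves this.

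*The Nyström error.* For landmarks with grid indices $v$ and $v^*$, (15) gives
$$\xi_z'R\,\xi_{z^*}\gtrsim Th^{2\nu}(1+|v-v^*|)^{2\nu-2}.$$
Let $N\le m$. The set $\mathcal G$ contains $N$ disjoint lattice cubes with $w$ points per side, where
$$w=\max\Big(1,\big\lfloor M/\lceil N^{1/(d-1)}\rceil\big\rfloor\Big)\asymp(m/N)^{1/(d-1)}.$$
For each cube, take the normalized sum of its vectors $\xi_z$. These $N$ vectors are orthonormal. Each point of a cube is a corner of a subcube with $\lceil w/2\rceil$ points per side. So each vector has Rayleigh quotient
$$\gtrsim Th^{2\nu}\sum_{j=1}^{\lceil w/2\rceil}j^{d-2}j^{2\nu-2}=Th^{2\nu}\sum_{j=1}^{\lceil w/2\rceil}j^{\tau-1}\gtrsim Th^{2\nu}\,\Phi(m/N).$$
By (5) and Ky Fan's theorems,
$$\|R\|_{\rm u}\gtrsim Th^{2\nu}\|D_m\|_{\rm u}. \tag{17}$$
For $\nu=1/2$, this gives $\mathcal E\gtrsim Th\sqrt m\,\psi_d(m)\asymp\sqrt{Te}\,\psi_d(m)$.

*The SVD error.* Put $t=\lfloor\alpha m\rfloor$ and $t_0=\lfloor t/2\rfloor$. A coarser grid of at most $t_0$ points in the hyperplane comes within $O(h)$ of every sample. Applying (4) to that grid gives
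$$\sum_{j>t_0}\lambda_j(K)\lesssim mTh^{2\nu},\qquad\text{and hence}\qquad\lambda_{t+1}(K)\lesssim Th^{2\nu}.$$
Thus $s_N(K-K_{[\alpha m]})\lesssim Th^{2\nu}\min(N,m)$ for all $N$, and
$$\|K-K_{[\alpha m]}\|_{\rm u}\lesssim Th^{2\nu}\|I_m\|_{\rm u}. \tag{18}$$
This norm is positive, because $\hat\kappa>0$ makes the rank of $K$ equal to $2m$. Comparing (17) and (18) finishes the proof. $\square$

By Propositions 1, 7 and 8, under the assumptions of Proposition 7 the worst-case ratio for optimal k-means centers has order exactly $\|D_m\|_{\rm u}/\|I_m\|_{\rm u}$. Table 1 is the case $\nu=1/2$. For general $\nu$, the spectral ratio is bounded in $m$ if and only if $d<3-2\nu$. The Frobenius ratio is bounded if and only if $d<5-4\nu$, and the trace ratio is always bounded.

### 4.2. Fixed Points of Lloyd's Algorithm

Stability cannot be replaced by ordinary local optimality, even together with a nearly optimal objective value.

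**Proposition 9.** *Let the kernel be rough of order $\nu$. Let $0<\varepsilon\le1$, $m\ge4/\varepsilon$, and $T$ be even. There are $n=mT$ samples of diameter at most one and a fixed point $\mathcal Z$ of Lloyd's algorithm with the following properties. All clusters have size $T$, the set $\mathcal Z$ is a strict local minimizer of the quantization error, and $e\le(1+\varepsilon)e^*$. For every $\alpha\in(0,1]$ with $\alpha m\ge2$,*
$$\|R\|_2\gtrsim m\,\|K-K_{[\alpha m]}\|_2,\qquad\mathcal E\gtrsim\sqrt m\,\|K-K_{[\alpha m]}\|_F.$$
*If $\nu=1/2$, then $\mathcal E\gtrsim\sqrt{ne}$, which matches (4).*

*Proof.* Start from the example of Proposition 8. Move $s=\lfloor\varepsilon m/4\rfloor$ landmarks, together with their samples, to distinct points of the hyperplane within $h/4$ of the origin. The diameter remains at most one. Each sample still has a unique nearest landmark, and each landmark is the centroid of its cluster. So $\mathcal Z$ is a Lloyd fixed point and a strict local minimizer.

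Applying (16) to the $2(m-s)$ unmoved locations gives $e^*\ge(m-2s)T\delta^2/4$. Hence $e/e^*\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$.

For any two moved landmarks, equal or not, the right side of (15) is $\gtrsim Th^{2\nu}$. Testing $R$ on the normalized sum of their vectors $\xi_z$ gives
$$\mathcal E\ge\|R\|_2\gtrsim sTh^{2\nu}\gtrsim mTh^{2\nu}.$$
The proof of (18) applies unchanged, which gives both ratios. Finally, $\sqrt{ne}=mTh/4$. $\square$

### 4.3. Unbalanced Clusters and Smooth Kernels

Some balance assumption is needed for a relative error bound. Place $q$ samples at each of $\pm(0,\dots,0,\delta/2)$, and one sample at $(2j\delta\sqrt q,0,\dots,0)$ for each $j=1,\dots,m-1$. The variance is $O(m^3\delta^2)$, so it is at most one for a suitable $\delta$ independent of $q$.

The optimal clustering merges the two heavy locations at cost $q\delta^2/2$, since any other merger costs at least $2q\delta^2$. All its centers lie in the hyperplane. The computation in (14) gives $\|R\|_2\ge q(\kappa(0)-\kappa(\delta))$. On the other hand, using the two heavy locations as landmarks shows that $\operatorname{tr}(K-K_{[2]})\le(m-1)\kappa(0)$. For fixed $m$, the ratio is unbounded as $q\to\infty$.

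The relative error bound also has no analogue for the Gaussian kernel $e^{-|x-y|^2}$. Take the data of Proposition 8 with $m$ and $T$ fixed, and let $h\to0$. By (14), $\|R\|_2=\Omega(h^2)$. The kernel $e^{-|x|^2-|y|^2}(1+2x'y)$ has rank at most $d+1$ and approximates every entry of $K$ to within $O(h^4)$. So the ratio to the rank-$(d+1)$ SVD error is unbounded, even for balanced and globally optimal centers.

## 5. Conclusion

For the Laplacian and inverse distance kernels in fixed dimension, the bound of (Zhang et al., 2008) improves to $O(\sqrt{Te}\,\psi_d(n/T))$ for stable landmarks, and exact k-means attains this order. For all rough kernels, under the balance and bandwidth assumptions, two parallel sheets of data are the worst case up to constants in every unitarily invariant norm. The gain over the trace bound depends on the spacing of the centers, which Lloyd's algorithm alone does not guarantee.

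Our constants depend on the dimension, and the upper bound on relative error compares $m$ landmarks with rank $\lfloor\alpha m\rfloor$. The best dependence on $d$ and the largest admissible $\alpha$ remain open.

## References

Belabbas, M.-A., & Wolfe, P. J. (2009). Spectral methods in machine learning and new strategies for very large datasets. *Proceedings of the National Academy of Sciences*, 106, 369–374.

Bhatia, R. (1997). *Matrix analysis*. Springer.

Bourdaud, G., & Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97, 351–360.

Epperly, E. N., Kressner, D., & Nakatsukasa, Y. (2026). Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.

Gittens, A., & Mahoney, M. W. (2016). Revisiting the Nyström method for improved large-scale machine learning. *Journal of Machine Learning Research*, 17.

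Kanungo, T., Mount, D. M., Netanyahu, N. S., Piatko, C. D., Silverman, R., & Wu, A. Y. (2004). A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28, 89–112.

Krieg, D., & Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44.

Musco, C., & Musco, C. (2017). Recursive sampling for the Nyström method. *Advances in Neural Information Processing Systems 30*.

Narcowich, F. J., Ward, J. D., & Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation*, 74, 743–763.

Oglic, D., & Gärtner, T. (2017). Nyström method with kernel k-means++ samples as landmarks. *Proceedings of the 34th International Conference on Machine Learning*.

Peetre, J. (1976). *New thoughts on Besov spaces*. Duke University Mathematics Series.

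Pourkamali-Anaraki, F., & Becker, S. (2016). Randomized clustered Nyström for large-scale kernel machines. arXiv:1612.06470.

Rumin, M. (2011). Balanced distribution-energy inequalities and related entropy bounds. *Duke Mathematical Journal*, 160, 567–597.

Savaré, G. (1996). On the regularity of the positive part of functions. *Nonlinear Analysis*, 27, 1055–1074.

Stein, M. L. (2002). The screening effect in kriging. *Annals of Statistics*, 30, 298–323.

Wang, S., & Zhang, Z. (2013). Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *Journal of Machine Learning Research*, 14, 2729–2769.

Zhang, K., & Kwok, J. T. (2010). Clustered Nyström method for large scale manifold learning and dimension reduction. *IEEE Transactions on Neural Networks*, 21, 1576–1587.

Zhang, K., Tsang, I. W., & Kwok, J. T. (2008). Improved Nyström low-rank approximation and error analysis. *Proceedings of the 25th International Conference on Machine Learning*.
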